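# Learning Quantum Hamiltonians Below the Metastability Floor via a Band-Pass Stationarity Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider learning a finite-range Hamiltonian on an $n$-qubit lattice from copies of a thermal metastable state $\sigma$. Known guarantees stop at an accuracy floor that is at least linear in the drift of $\sigma$ under the thermal Lindbladian $\mathcal L$, and a single-qubit example shows that this is unavoidable in general. That example, however, relaxes at a rate of order one. We show that slowly relaxing states allow learning far below the floor. At any fixed temperature, once the local drift is below a constant, $\widetilde O(\epsilon^{-2}\log(n/\delta))$ copies determine all coefficients to error $\epsilon$ whenever $\epsilon\ge C^p(p!)^\kappa\|\mathcal L^p[\sigma]\|_1$ for some order $p$. Here $\kappa>1$ is any fixed number.

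Consequently, a system that starts in an arbitrary state needs only time $O(n^2+\log^{2+\eta}(1/\epsilon))$ in the bath, for any fixed $\eta>0$, however slowly it mixes. Earlier bounds were polynomial in $1/\epsilon$. For translation-invariant Hamiltonians and a random, unrecorded waiting time, the term $n^2$ disappears. Time $\Omega(\log(1/\epsilon))$ is necessary.

The algorithm replaces the initial slope measured by the stationarity test with a functional of the relaxation curve that annihilates all polynomials. Its soundness rests on a second-order coercivity bound: every error in the couplings excites rapidly relaxing modes, uniformly in the system size and the phase. We do not track how the constants depend on temperature.

## 1 Introduction

The couplings of a lattice Hamiltonian $H$ can be learned efficiently from its Gibbs state $\rho_H=e^{-\beta H}/\operatorname{Tr}e^{-\beta H}$ at any fixed temperature [AAKS, HKT, BLMT, CAN]. A cold sample may never reach that state. A more realistic input is a *metastable state* [BCV], one that is nearly stationary under the detailed-balanced Lindbladian $\mathcal L_H=\sum_i\mathcal L_{i,H}$ of Chen, Kastoryano and Gilyén [CKG].

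Three recent papers learn from such states [WYC, Ber, Yan]. The last two use the *stationarity test*, which runs the sampler of a candidate Hamiltonian briefly and records the drift of local observables. If $\|\mathcal L_{i,H}[\sigma]\|_1\le\zeta$ at every site and $\zeta$ is small, Yang's algorithm [Yan] attains every accuracy above $\widetilde O(e^{O(\beta)}\zeta)$. Yang also gives an example in which no algorithm does better than $\Omega(\zeta e^\beta/\beta)$. Two observations suggest looking at this floor again.

- *The example is not slow.* It is a single qubit whose drift is small only because it is already close to equilibrium. The remaining deviation decays in unit time, which is not how a supercooled or aging system behaves.
- *Waiting lowers the drift only polynomially.* If $\mathcal L_H$ has a mode with decay rate $1/t$, then some initial state still has $\|\mathcal L_H[\sigma]\|_1\ge1/(et)$ after time $t$.

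We are led to ask:

> *Is the accuracy with which a slowly relaxing state reveals its Hamiltonian really limited by its drift?*

### 1.1 Main results

It is not. We work in the setting of [Yan]. On a set $\Lambda\subset\mathbb Z^D$ of $n$ qubits, let
$$H=H(\mathbf h)=\sum_{j=1}^m h_jP_j,\qquad \mathbf h\in[-1,1]^m.$$
The $P_j$ are known, distinct, nonidentity Pauli strings of weight at most $w$ and diameter at most $R$. At most $q$ of them meet any site. Fix $\beta\ge1$ and $\kappa>1$. Constants depend only on $(D,R,w,q,\beta,\kappa)$, and $\widetilde O$ hides powers of $\log(1/\epsilon)$.

Define the *drift* and the *order-$p$ drift* of $\sigma$ at a site $i$ by
$$\zeta(i)=\|\mathcal L_{i,H}[\sigma]\|_1,\qquad 
\zeta_p(i)=\sup_{s\ge0}\Big\|\frac{d^p}{ds^p}\operatorname{Tr}_{B(i,r_*)^c}e^{s\mathcal L_H}[\sigma]\Big\|_1\le\|\mathcal L_H^p[\sigma]\|_1 ,$$
where $B(i,r_*)$ is a ball of constant radius.

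**Theorem 1.1 (Learning below the metastability floor).** *There are constants $C,r_*,\zeta_*>0$ such that the following holds for $0<\epsilon,\delta<1/2$. A single-copy algorithm uses $N=\widetilde O(\epsilon^{-2}\log(n/\delta))$ copies of a state $\sigma$ and time $\widetilde O(nN)$, and outputs $\widehat{\mathbf h}$. With probability at least $1-\delta$, we have $|\widehat h_j-h_j|\le\epsilon$ for every $j$ such that all sites $i$ within distance $C\log^{2+\kappa}(1/\epsilon)$ of $P_j$ satisfy*
$$\zeta(i)\le\zeta_*\qquad\text{and}\qquad \inf_{p\ge1}\,C^p(p!)^\kappa\,\zeta_p(i)\le\epsilon. \tag{1.1}$$

The threshold $\zeta_*$ depends on neither $\epsilon$ nor $n$, and the algorithm does not need to know $p$. If $\zeta_p(i)\le\zeta^p$ for all $p$, the floor is $\exp(-c\zeta^{-1/\kappa})$ in place of $\zeta$. This covers metastability in the spectral sense [MGLG]. Indeed, if $\sigma$ is a combination of eigenmodes whose distinct decay rates sum to $\zeta/11$, then Newman's inequality for exponential sums [New] gives $\|\mathcal L_H^p[\sigma]\|_1\le\zeta^p$.

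Our second result shows that contact with the bath produces (1.1) from any initial state.

**Theorem 1.2 (Learning from aged states).** *Fix $\eta>0$, take $\kappa=1+\eta/2$, and let $\sigma_0$ be an arbitrary unknown state. With the resources and success probability of Theorem 1.1, the following can be learned to error $\epsilon$.*

*(a) All coefficients, from $\sigma=e^{t\mathcal L_H}[\sigma_0]$ with $t\ge C\big(n^2+\log^{2+\eta}(1/\epsilon)\big)$.*

*(b) All but $\widetilde O(n/t)$ coefficients, from $\sigma=\mathbb E\,e^{S\mathcal L_H}[\sigma_0]$ with $t\ge C\log^{2+\eta}(1/\epsilon)$. Here the age $S$ is the mean of $\lceil\log(1/\epsilon)\rceil$ independent uniform points of $[0,t]$, and it is not revealed to the learner.*

*(c) All coefficients in the situation of (b), if $H$ is translation invariant on a periodic box.*

No assumption is made on mixing or on correlations, and $\sigma$ may be far from $\rho_H$ even locally. Section 5.3 shows that $t=\Omega(\log(1/\epsilon))$ is necessary even for one qubit. In case (c), therefore, the slowest system needs only a nearly quadratically longer wait than a free spin.

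**Sketch of the learning protocol.** We first learn $\mathbf h$ to constant accuracy and use this estimate to compute an observable $W_j$ of constant size for each term. To test a candidate $K$, we run its sampler for a random time and measure $W_j$. This estimates
$$\int_0^\infty\psi(s)\operatorname{Tr}\big(W_j\,e^{s\mathcal L_K}[\sigma]\big)\,ds$$
for a fixed kernel $\psi$ whose moments all vanish. Slow motion of $\sigma$ is nearly polynomial in $s$ and is filtered out, while a wrong coupling causes a fast transient that survives. We subtract a multiple of the result from the candidate and repeat $O(\log(1/\epsilon))$ times.

### 1.2 Related works

**Learning from metastable states.** Jayakumar, Lokhov, Misra and Vuffray [JLMV] showed that pseudolikelihood learns classical models from metastable samples, up to a bias set by the violation of detailed balance. The quantum results are compared below. In all of these works, the floor is governed by a first-order measure of nonstationarity. We know of no higher-order guarantee, even for classical spins.

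| | [WYC] | [Ber] | [Yan] | This work |
|---|---|---|---|---|
| Floor at fixed $\beta$ | $O(\zeta^{1/\mathrm{poly}(\beta)})$ | $O(\zeta)$ | $\widetilde O(\zeta)$ | $\inf_p C^p(p!)^\kappa\zeta_p$ |
| Resulting time in the bath | $\mathrm{poly}(n,1/\epsilon)$ | $\mathrm{poly}(n,1/\epsilon)$ | $\mathrm{poly}(n,1/\epsilon)$ | $O(n^2+\log^{2+\eta}\frac1\epsilon)$ |
| Prefactor of $\widetilde O(\epsilon^{-2}\log\frac n\delta)$ copies | $e^{\mathrm{poly}(\beta)}$ | $e^{\mathrm{poly}(\beta)}$ | $e^{O(\beta)}$ | not tracked |

Learning a Lindbladian from chosen inputs and known evolution times, as in [LTW], is a different problem. There the true drift can be measured, whereas we receive copies of one state and have no access to the true dynamics.

**Techniques.** We use Yang's radial coercivity theorem as an input, and we localize the iteration by Yang's comparison process. The passage from drift to detailed balance on a regularized patch follows [BCV, WYC, Ber, Yan]. Theorem 1.2(b) iterates the time averaging of [BCV]. Cancelling a smooth bias by vanishing moments is the idea behind Richardson extrapolation, and our kernel is adapted from Stein's extension operator [Ste]. The main new step is Theorem 4.1, which shows that this cancellation does not also remove the signal.

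### 1.3 Open questions

1. *Temperature.* Some of our constants come from a compactness argument. Can they all be taken to be $e^{\pm O(\beta)}$?
2. *The optimal wait.* Our bounds leave a gap between $\log(1/\epsilon)$ and $\log^{2+\eta}(1/\epsilon)$. We also do not know whether any dependence on $n$ is needed in Theorem 1.2(a).

## 2 Preliminaries and the Band-Pass Test

### 2.1 The Gibbs sampler

Let $A_a$ range over the single-site Paulis. We locate each $P_j$ and each $A_a$ at one site of its support, which gives meaning to $d(j,l)$ and $B(j,r)$. Candidates are $K=H(\mathbf k)$ with $\mathbf k\in[-2,2]^m$. The restrictions $\mathbf k|_B$ and $K_B$ keep only the terms supported in $B$. We write
$$\sigma(X)=\operatorname{Tr}(\sigma X),\qquad \partial_l=\partial/\partial k_l,\qquad \mathcal U_t[X]=e^{itK}Xe^{-itK},\qquad \mathcal A=\tfrac\beta2[K,\cdot\,].$$

With $f(u)=(2/\pi)^{1/4}\beta^{-1/2}e^{-u^2/\beta^2}$ and $\gamma(\omega)=e^{-\beta\max\{\omega+1/(2\beta),0\}}$, put
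$$J_a(\omega)=\frac1{\sqrt{2\pi}}\int f(u)e^{-i\omega u}\,\mathcal U_u[A_a]\,du,\qquad Q_a=\int\gamma\,J_a^*J_a\,d\omega,$$
$$B_a=\int_0^\infty\frac{\mathcal U_t[Q_a]-\mathcal U_{-t}[Q_a]}{\beta\sinh(2\pi t/\beta)}\,dt,\qquad V_a=-iB_a-\tfrac12Q_a .$$
The generator and its adjoint are
$$\mathcal L_a[X]=V_aX+XV_a^*+\int\gamma\,J_aXJ_a^*\,d\omega,\qquad
\mathcal L_a^*[X]=i[B_a,X]+\tfrac12\int\gamma\,\big(J_a^*[X,J_a]+[J_a^*,X]J_a\big)d\omega. \tag{2.1}$$
The sum over the three Paulis at a site $i$ is $\mathcal L_{i,K}$, and the sum over all $a$ is $\mathcal L_K$. Completing the square gives, for complex $z$ and $\omega$,
$$e^{z\beta K}J_a(\omega)e^{-z\beta K}=e^{z\beta\omega+z^2}J_a(\omega+2z/\beta),\qquad J_a(\omega)^*=J_a(-\bar\omega). \tag{2.2}$$

We use three known facts.

**(F1) Detailed balance [CKG].** We have $0\le Q_a\le I$ and $\mathcal L_a[\rho_K]=0$. The map $\mathcal L_a^*$ is self-adjoint and nonpositive in the Hilbert norm $\|\rho_K^{1/4}X\rho_K^{1/4}\|_2$. On $n'$ qubits, $e^{s\mathcal L_K}$ can be implemented to diamond-norm error $\epsilon$ with $\mathrm{poly}(n',s,\log(1/\epsilon))$ gates.

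**(F2) Radial coercivity [Yan, Corollary 4.1].** There is a constant $\mu>0$ such that
$$\mathsf R_{jl}(\mathbf k)=-\operatorname{Tr}\big(P_j(\partial_l\mathcal L_K)[\rho_K]\big)\quad\text{satisfies}\quad\langle u,\mathsf R(\mathbf k)u\rangle\ge\mu\|u\|_2^2\quad\text{for all }u\in\mathbb R^m.$$
This is the infinitesimal form of the cited result. It extends to our larger cube because the generator depends only on $\beta K$.

**(F3) Entropy production.** For a full-rank state $\tau$, let $\mathrm{EP}_a(\tau)=-\operatorname{Tr}\big(\mathcal L_a[\tau](\log\tau-\log\rho_K)\big)$. Then
$$\int\gamma\,\big\|J_a\sqrt\tau-\sqrt\tau\,\mathcal U_{-i\beta/2}[J_a]\big\|_2^2\,d\omega+\|\mathcal L_a[\tau]\|_1^2\le C\,\mathrm{EP}_a(\tau).$$
Both terms on the left are bounded by a constant times the approximate-detailed-balance error [BCV, Appendix C], which is in turn at most $C\,\mathrm{EP}_a(\tau)$ [WYC, Theorem B.1]. See also [Yan, Lemma 3.4] for the first term and the Cauchy–Schwarz estimate in [Yan, Appendix B.2] for the second.

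### 2.2 Quasi-local operators

Let $|X|_i$ be the maximum of $\|[A,X]\|$ over the three Paulis $A$ at site $i$. Averaging over Pauli conjugations outside a set $B$ produces an operator $X_B$ supported in $B$ with
$$\|X-X_B\|\le\sum_{i\notin B}|X|_i. \tag{2.3}$$

We call $X=X(\mathbf k)$ *quasi-local at $x$* if, for each $b\ge0$, every derivative $X'=\partial_{l_1}\cdots\partial_{l_b}X$ satisfies
$$\|X'\|\le C_be^{-c_b\Sigma},\qquad |X'|_i\le C_be^{-c_b(\Sigma+d(i,x))},\qquad \Sigma=d(l_1,x)+\dots+d(l_b,x).$$
The constants must be uniform in the lattice, the couplings and any other parameters. For a fixed operator, only $b=0$ is relevant. The next three lemmas are proved in the appendices.

**Lemma 2.1 (Closure properties).** *Let $X$ be quasi-local at $x$, and let $Y_a,Z_a$ be quasi-local at $a$.*

*(i) Products of operators quasi-local at $x$ are quasi-local at $x$. So are $[K,X]$ and $\sum_aZ_a[Y_a,X]$. The sum $\sum_a(\partial_lY_a)Z_a$ is quasi-local at $l$.*

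*(ii) If $\int|g(t)|e^{c|t|}dt\le C$, then $\int g(t)\,\mathcal U_t[X]\,dt$ is quasi-local at $x$.*

*(iii) The operators $(1+\omega^2)J_a(\omega)$, $B_a$ and $V_a$ are quasi-local at $a$, and $\mathcal L_K^*[X]$ is quasi-local at $x$.*

The map $(\tanh\mathcal A)/\mathcal A$ is an average of $\mathcal U_t$ against a probability density with exponential tails [Has]. Hence $\tanh\mathcal A$ also preserves quasi-locality.

**Lemma 2.2 (Light cone of the sampler).** *Let $W$ be a fixed operator quasi-local at $j$, and put $W_s=e^{s\mathcal L_K^*}[W]$. For a constant $v$, we have $|W_s|_i\le Ce^{vs-cd(i,j)}$ and*
$$\|(\partial_l\mathcal L_K^*)[W_s]\|\le C\min\{1,e^{vs-cd(j,l)}\},\qquad \|\partial_lW_s\|\le Cs\min\{1,e^{vs-cd(j,l)}\},$$
$$\|\partial_l\partial_{l'}W_s\|\le C(1+s)^2\min\{1,e^{vs-cd(j,l)-cd(j,l')}\}.$$

**Lemma 2.3 (Coercive matrices with decay).** *Let $M$ be a real matrix indexed by a set of terms. Suppose that $|M_{jl}|\le Ce^{-cd(j,l)^\alpha}$ for some $\alpha>0$, and that $\langle u,Mu\rangle\ge c\|u\|_2^2$. There are $\lambda>0$, $\theta<1$ and $C_1$, depending only on these constants and the geometry, such that*
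$$\|(I-\lambda M)^b\|_{\infty\to\infty}\le C_1\theta^b\qquad(b\ge0).$$
*In particular, $\|M^{-1}\|_{\infty\to\infty}\le\lambda C_1/(1-\theta)$.*

### 2.3 The band-pass test

Put $\alpha=1/(1+\kappa)<1/2$. Appendix B constructs a real $C^2$ function $\phi$ on $[0,\infty)$ that vanishes on $[0,1]$ and satisfies
$$|\phi|+|\phi'|+|\phi''|\le Ce^{-cs^\alpha},\qquad \int\phi\,ds=1,\qquad\int s^b\phi\,ds=0\quad(b=1,2,\dots). \tag{2.4}$$
Let $\phi_T(s)=T^{-1}\phi(s/T)$. For constants $T_0<1<T_1$, to be chosen in Section 4, set
$$\psi=\phi_{T_1}''-\phi_{T_0}''.$$
The moment $\int s^b\phi_T''\,ds$ equals $2$ for $b=2$ and vanishes otherwise. Thus every moment of $\psi$ vanishes.

Given fixed Hermitian observables $W_j$, quasi-local at $j$, define the *band-pass residual*
$$F_j(\mathbf k)=\int_0^\infty\psi(s)\,\sigma\big(e^{s\mathcal L_K^*}[W_j]\big)\,ds. \tag{2.5}$$
Integrating the bounds of Lemma 2.2 against $|\psi|$ gives, for every state $\sigma$,
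$$|\partial_lF_j|\le Ce^{-cd(j,l)^\alpha},\qquad\sum_{l,l'}|\partial_l\partial_{l'}F_j|\le C. \tag{2.6}$$

**Lemma 2.4 (Completeness).** *If $W_j$ is supported in $B(j,r_*)$, then $|F_j(\mathbf h)|\le C^p(p!)^\kappa\zeta_p(j)$ for every $p\ge1$.*

*Proof.* Expand $s\mapsto\sigma(e^{s\mathcal L_H^*}[W_j])$ to order $p-1$ at zero. The Taylor polynomial integrates to zero against $\psi$, and the remainder is at most $\|W_j\|\zeta_p(j)s^p/p!$. Finally, $\int s^pe^{-cs^\alpha}ds\le C^p(p!)^{1/\alpha}$ and $1/\alpha-1=\kappa$. ∎

### 2.4 Technical overview

The difficulty is soundness. A coupling error $\mathbf e$ adds the drift $\sum_le_l(\partial_l\mathcal L)[\sigma]$, and the test discards the slow part of that drift. We must show that a fast part remains.

This does not follow formally from (F2). In the Langevin dynamics of a massless Gaussian field, a spurious uniform force makes the field slide at constant speed and changes nothing else. The first derivative of the mean field detects the force, but all higher derivatives miss it. We have to exclude such behavior for qubits in every phase, including critical points and phases with Goldstone modes.

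**1. The score (Section 3).** We represent the added drift as $\frac12\{G_{\mathbf e},\sigma\}$, where $G_{\mathbf e}=\sum_le_lG_l$ is a sum of quasi-local operators. Choosing $W_j=G_j$ turns the response of the test into a filtered autocorrelation function of $G_{\mathbf e}$.

**2. Second-order coercivity (Section 4).** This autocorrelation is bounded, so the long scale $T_1$ contributes little. The short scale $T_0$ extracts its initial rate of decay, which is a sum of local positive terms. To show that these terms are not small, we apply (F2) in Gibbs states at a constant distance from $\mathbf h$ and obtain a lower bound on the operator norm of $G_{\mathbf e}$. It is here that the boundedness of the spins is essential.

**3. Local iteration (Section 5).** Coercivity and spatial decay give geometric convergence in $\ell_\infty$ from a starting point of constant accuracy.

## 3 Local KMS Identities for Metastable States

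### 3.1 Local limits

Let $B=B(x,L)$, and let $\sigma_B$ be the marginal of $\sigma$ on $B$. We call $\sigma$ *$L$-stationary for $K$ at $x$* if
$$\|\mathcal L_{i,K_B}[\sigma_B]\|_1\le L^{-D-1}\qquad\text{for all }i\in B(x,L/2). \tag{3.1}$$
For these sites, Lemma 2.1 gives $\|\mathcal L_{i,K}-\mathcal L_{i,K_B}\|_{1\to1}\le Ce^{-cL}$. So for large $L$,
$$\zeta(i)\le\tfrac14L^{-D-1}\text{ on }B(x,L/2)\quad\Longrightarrow\quad\text{(3.1) holds for }H\text{ with its right side halved.} \tag{3.2}$$

Below, $o(1)$ denotes a quantity that tends to zero as $L\to\infty$. The convergence is uniform in the lattice, the Hamiltonian, the state, and all operators quasi-local at $x$ with given constants.

**Lemma 3.1.** *Let $\sigma$ be $L$-stationary for $H$ at $x$, and let $W,Y$ be quasi-local at $x$. With all dynamics taken for $H$:*

*(a) $\sigma(\mathcal L_H^*[W])=o(1)$, and $\sigma(e^{s\mathcal L_H^*}[W])=\sigma(W)+o(1)$ for bounded $s$.*

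*(b) $\sigma(J_a(\omega)^*W)=\sigma\big(W\,\mathcal U_{i\beta}[J_a(\omega)^*]\big)+o(1)$ for bounded $\omega$ and $d(a,x)$.*

*(c) $\sigma(WY)=\frac12\sigma\big(\{W,(1+\tanh\mathcal A)Y\}\big)+o(1)$.*

*(d) For each $c_0>0$ there is $c>0$ such that, for all large $L$, the conditions $W\ge0$ and $\|W\|\ge c_0$ imply $\sigma(W)\ge c$.*

*(e) If $\sigma$ is also $L$-stationary for $K$ at $x$, then $k_j-h_j=o(1)$ for the terms located at $x$.*

*Proof.* For (a), replace $W$ by $W_B$ and $\mathcal L_H$ by $\sum_{i\in B(x,L/2)}\mathcal L_{i,H_B}$. The error is exponentially small in $L$, and (3.1) bounds what remains by $C/L$. The second claim follows by integrating the first along the semigroup, using Lemma 2.2.

Suppose one of (b)–(e) fails along a sequence with $L\to\infty$. Translate $x$ to the origin, and fill $\mathbb Z^D\setminus\Lambda$ with uncoupled, maximally mixed qubits. By (2.3), the operators quasi-local at the origin with given constants form a relatively compact subset of the quasi-local $C^*$-algebra. We may therefore pass to a subsequence along which the lattices and couplings converge locally, the operators $W,Y,\mathcal AY$ converge in norm, and the states converge weakly to a state $\sigma_\infty$. By the Lieb–Robinson bound [LR], the dynamics of $H$ and of $H_B$ converge strongly to the same infinite-volume dynamics.

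We claim that $\sigma_\infty$ is a KMS state at inverse temperature $\beta$. Put $\tau=(1-1/L)\sigma_B+\rho_{H_B}/L$. Then $\|\log\tau-\log\rho_{H_B}\|\le CL^D$. By (3.1), the three nonnegative entropy productions at any fixed site sum to at most $C/L$. By (F3),
$$\big\|J_a(\omega)\sqrt\tau-\sqrt\tau\,\mathcal U_{-i\beta/2}[J_a(\omega)]\big\|_2\to0\quad\text{in }L^2_{\rm loc}(d\omega).$$
By (2.2), $\mathcal U_{-i\beta/2}[J_a(\omega)]$ is a multiple of $J_a(\omega+1/\beta)$. We can therefore move the jump operator through $\sqrt\tau$ a second time. In the limit we obtain
$$\sigma_\infty(XZ)=\sigma_\infty(\mathcal U_{-i\beta}[Z]\,X) \tag{3.3}$$
for every $X$ and for $Z=J_a(\omega)$ with almost every real $\omega$. At the added sites, (3.3) is trivial.

Both sides are entire in $\omega$, so (3.3) holds for all complex $\omega$. It also passes from $Z_1$ and $Z_2$ to $Z_1Z_2$. The algebra generated by the $J_a(\omega)$ consists of entire elements and is invariant under adjoints and time evolution, by (2.2). It is dense because $A_a$ is a multiple of $\int J_a(\omega)\,d\omega$. This proves the claim [BR, Definition 5.3.1].

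Each of (b)–(e) holds exactly in the limit, which gives the required contradiction. Statement (b) is an instance of (3.3). For (c), first let $Y$ have compact frequency support, and apply the KMS identity to $Z=(1-\tanh\mathcal A)Y$. Since $e^{2z}(1-\tanh z)=1+\tanh z$, this gives
$$\sigma_\infty([W,Y])=\sigma_\infty(\{W,(\tanh\mathcal A)Y\}).$$
Mollifying in time extends the identity to every $Y$ in the domain of $\mathcal A$.

For (d), a KMS state of a simple $C^*$-algebra is faithful [BR, Corollary 5.3.9]. For (e), such a state determines its dynamics [BR, Theorem 5.3.10]. Hence $[H-K,A_a]=0$ for every $a$ in the limit, and all coefficients agree. ∎

### 3.2 The score of a coupling

Define the *score* $G_l(\mathbf k)$ as the unique Hermitian solution of
$$(\partial_l\mathcal L_K)[\rho_K]=\tfrac12\{G_l,\rho_K\}. \tag{3.4}$$
Taking the trace gives $\rho_K(G_l)=0$.

**Lemma 3.2.** *The score $G_l$ is quasi-local at $l$. In the setting of Lemma 3.1, for Hermitian $W$ and bounded $d(l,x)$,*
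$$\sigma\big((\partial_l\mathcal L_H^*)[W]\big)=\operatorname{Re}\sigma\big(G_l(\mathbf h)W\big)+o(1).$$

*Proof.* Set
$$Y_l=\sum_a\Big(\partial_lV_a+\int\gamma\,(\partial_lJ_a)\,\mathcal U_{i\beta}[J_a^*]\,d\omega\Big),\qquad Z_l=(1+\tanh\mathcal A)Y_l .$$
By (2.2), $\mathcal U_{i\beta}[J_a(\omega)^*]=e^{\beta\omega+1}J_a(-\omega-2/\beta)$. Also $\gamma(\omega)e^{\beta\omega}\le1$. Lemma 2.1 therefore shows that $Y_l$ and $Z_l$ are quasi-local at $l$.

Differentiating (2.1) and using $\rho_KX=\mathcal U_{i\beta}[X]\rho_K$ gives $(\partial_l\mathcal L_K)[\rho_K]=Y_l\rho_K+\rho_KY_l^*$. In an eigenbasis of $K$ one checks that $Y_l\rho_K=\frac12\{Z_l,\rho_K\}$. Thus $G_l=Z_l+Z_l^*$, which is quasi-local.

The same two steps apply to $\sigma$, by Lemma 3.1(b) and (c):
$$\begin{aligned}
\sigma\big((\partial_l\mathcal L_H^*)[W]\big)&=2\operatorname{Re}\sum_a\Big(\sigma(W\partial_lV_a)+\int\gamma\,\sigma(J_a^*W\partial_lJ_a)\,d\omega\Big)\\
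&=2\operatorname{Re}\sigma(WY_l)+o(1)=\tfrac12\sigma(\{W,G_l\})+o(1).
\end{aligned}$$
The errors may be summed over $a$ and integrated over $\omega$ because they are dominated by $Ce^{-cd(a,l)}(1+\omega^2)^{-2}$. ∎

## 4 Second-Order Coercivity

Write $G_{\mathbf e}=\sum_le_lG_l(\mathbf h)$. This section proves the soundness of the band-pass test.

**Theorem 4.1 (Coercivity of the band-pass test).** *There are constants $\mu_2,T_0,T_1,\zeta',L'>0$ with the following property. Take $W_j=G_j(\mathbf h)$ in (2.5), and put $M_{jl}=\partial_lF_j(\mathbf h)$. If $\zeta(i)\le\zeta'$ at all sites within distance $L'$ of the support of $\mathbf e$, then*
$$\langle\mathbf e,M\mathbf e\rangle\ge\tfrac12\mu_2\|\mathbf e\|_2^2 .$$

We first bound $G_{\mathbf e}$ from below without reference to $\sigma$. We then convert that bound into dissipation in the state $\sigma$, and finally separate the two time scales.

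### 4.1 Scores cannot cancel

**Lemma 4.2.** *There is $c_1>0$ such that $\sum_i|G_{\mathbf e}|_i\ge c_1\|\mathbf e\|_1$ for every $\mathbf e$.*

*Proof.* Let
$$\widetilde G_l=(\mathcal A\coth\mathcal A)G_l=G_l+2\sum_{b\ge1}\frac{\mathcal A^2}{\mathcal A^2+\pi^2b^2}\,G_l. \tag{4.1}$$
The map $\pi^2b^2(\mathcal A^2+\pi^2b^2)^{-1}$ is the average of $\mathcal U_t$ against the density $(\pi b/\beta)e^{-2\pi b|t|/\beta}$. By Lemma 2.1, $\widetilde G_l$ is therefore quasi-local at $l$. Moreover, the $b$th summand applied to an operator $X$ has norm at most $\min\{2\|X\|,\|\mathcal A^2X\|/(\pi b)^2\}$. Splitting the series at $b_0$ gives
$$\|\widetilde G_{\mathbf e}\|\le(1+4b_0)\|G_{\mathbf e}\|+C\|\mathbf e\|_1/b_0. \tag{4.2}$$

In an eigenbasis of $K$, (3.4) becomes
$$(\partial_l\mathcal L_K)[\rho_K]=\int_0^1\rho_K^y\,\widetilde G_l\,\rho_K^{1-y}\,dy .$$
In particular, $\rho_K(\widetilde G_l(\mathbf k))=0$ for every $\mathbf k$. Differentiate this identity using
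$$\partial_j\rho_K=-\beta\int_0^1\rho_K^y\big(P_j-\rho_K(P_j)\big)\rho_K^{1-y}\,dy .$$
The result is $\rho_K(\partial_j\widetilde G_l)=-\beta\,\mathsf R_{jl}(\mathbf k)$. Now put $\mathbf k=\mathbf h+u$ and expand $\widetilde G_l(\mathbf h)$ about $\mathbf k$. Quasi-locality bounds the sum of the norms of the second derivatives, so
$$\rho_K\big(\widetilde G_l(\mathbf h)\big)=\beta\,\big(\mathsf R(\mathbf k)^{\mathsf T}u\big)_l+O(\|u\|_\infty^2). \tag{4.3}$$

The entries of $\mathsf R$ decay exponentially. By (F2) and Lemma 2.3, the inverse of $\mathsf R^{\mathsf T}$ is uniformly bounded on $\ell_\infty$. For small $y>0$, the continuous map
$$u\mapsto y\,\big(\mathsf R(\mathbf h+u)^{\mathsf T}\big)^{-1}\operatorname{sgn}(\mathbf e)$$
therefore sends $[-\frac12,\frac12]^m$ into itself. Brouwer's theorem gives a fixed point, and it satisfies $\|u\|_\infty\le Cy$. At this point, (4.3) yields
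$$\|\widetilde G_{\mathbf e}\|\ge\rho_K(\widetilde G_{\mathbf e})\ge(\beta y-Cy^2)\|\mathbf e\|_1 .$$

Fix $y$ small and then take $b_0$ large in (4.2). This gives $\|G_{\mathbf e}\|\ge c\|\mathbf e\|_1$. By (2.3) with $B=\emptyset$, the operator $G_{\mathbf e}$ is within $\sum_i|G_{\mathbf e}|_i$ of a scalar. Since $\rho_H(G_{\mathbf e})=0$, we conclude that $\|G_{\mathbf e}\|\le2\sum_i|G_{\mathbf e}|_i$. ∎

### 4.2 From operator norm to dissipation

Define the positive operators
$$\Gamma_a=\int\gamma\,[J_a,G_{\mathbf e}]^*[J_a,G_{\mathbf e}]\,d\omega .$$
Expanding (2.1) gives
$$\mathcal L_H^*[G_{\mathbf e}^2]-\{G_{\mathbf e},\mathcal L_H^*[G_{\mathbf e}]\}=\sum_a\Gamma_a. \tag{4.4}$$

**Proposition 4.3.** *There are constants $\mu_2,\zeta'',L''>0$ such that*
$$\sum_a\sigma(\Gamma_a)\ge2\mu_2\|\mathbf e\|_2^2$$
*whenever $\zeta(i)\le\zeta''$ within distance $L''$ of the support of $\mathbf e$.*

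*Proof.* We pass from $\ell_1$ to $\ell_2$ by localization, in the spirit of [ABK]. Assume $\mathbf e\ne0$. Choose $c_2>0$ so that $|G_l|_i\le Ce^{-c_2d(i,l)}$ and so that $(1+\omega^2)e^{c_2d(a,l)}[J_a(\omega),G_l]$ is quasi-local at $a$. For a length $\xi\ge2/c_2$ and a site $y$, put
$$\chi_y(i)=e^{-d(y,i)/\xi},\qquad \nu_y=\sum_l\chi_y(l)|e_l|,\qquad\bar\nu_y=\sum_l\chi_y(l)^{1/2}|e_l| .$$

Apply Lemma 4.2 to the vector with entries $\chi_y(l)e_l$. Since $|\chi_y(l)-\chi_y(i)|\le\chi_y(l)(e^{d(i,l)/\xi}-1)$, we obtain
$$c_1\nu_y\le\sum_i\chi_y(i)|G_{\mathbf e}|_i+\frac C\xi\,\nu_y .$$
Fix $\xi$ so large that
$$\sum_i\chi_y(i)|G_{\mathbf e}|_i\ge\tfrac12c_1\nu_y. \tag{4.5}$$

We have $\sum_y\nu_y^2\ge\|\mathbf e\|_2^2$, while Schur's test gives $\sum_y\bar\nu_y^2\le C_2\|\mathbf e\|_2^2$. Call $y$ *good* if $\bar\nu_y^2\le2C_2\nu_y^2$. The other sites contribute at most $\frac12\|\mathbf e\|_2^2$ to $\sum_y\nu_y^2$, so
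$$\sum_{y\text{ good}}\nu_y^2\ge\tfrac12\|\mathbf e\|_2^2. \tag{4.6}$$
A site at distance $d$ from the support of $\mathbf e$ has $\bar\nu_y\ge e^{d/(2\xi)}\nu_y$. Good sites therefore lie within a constant distance of that support.

Let $y$ be good. Then $|e_l|\le C\nu_ye^{d(y,l)/(2\xi)}$, and hence $|G_{\mathbf e}|_i\le C\nu_ye^{d(y,i)/(2\xi)}$. It follows that the sites beyond a constant distance from $y$ contribute at most $c_1\nu_y/4$ to (4.5). So some $A_a$ within that distance satisfies
$$\|[A_a,G_{\mathbf e}]\|\ge c\nu_y .$$
The bound on $|e_l|$ also shows that $(1+\omega^2)[J_a(\omega),G_{\mathbf e}]/\nu_y$ is quasi-local at $y$, with constants independent of $\mathbf e$. The same is then true of $\Gamma_a/\nu_y^2$.

Since $A_a$ is a constant multiple of $\int J_a\,d\omega$, there is a constant $\Omega$ with
$$\Big\|\int_{-\Omega}^{\Omega}[J_a(\omega),G_{\mathbf e}]\,d\omega\Big\|\ge c\nu_y .$$
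Apply this operator to a unit vector attaining its norm and use Cauchy–Schwarz in $\omega$. As $\gamma\ge\gamma(\Omega)$ on the interval, we get $\|\Gamma_a\|\ge c\nu_y^2$. By (3.2) and Lemma 3.1(d), $\sigma(\Gamma_a)\ge c\nu_y^2$ for suitable constants $\zeta''$ and $L''$.

Each $a$ is selected by boundedly many good sites. Summing and using (4.6) completes the proof. ∎

### 4.3 Separating the time scales

*Proof of Theorem 4.1.* First let $\mathbf e$ be a unit vector supported in a cube of side $\ell$. Let $\sigma$ satisfy the hypothesis of Proposition 4.3 and be $L$-stationary at a site of that support. The $o(1)$ terms below may depend on $\ell$ and on the times involved, but the constants $C$ do not. Write
$$G=G_{\mathbf e},\qquad G_s=e^{s\mathcal L_H^*}[G],\qquad\partial_{\mathbf e}=\sum_le_l\partial_l,\qquad g(s)=\sigma\big((\partial_{\mathbf e}\mathcal L_H^*)[G_s]\big).$$
Apply Lemma 2.2 to the observables $(\mathcal L_H^*)^b[G_j]$ and use Schur's test. This gives
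$$|g^{(b)}(s)|\le C(1+s)^D\qquad(b=0,1,2). \tag{4.7}$$

*The autocorrelation is bounded.* Lemma 3.2 gives $g(s)=\operatorname{Re}\sigma(GG_s)+o(1)$. In particular, $\sigma(G^2)=g(0)+o(1)\le C+o(1)$. The Kadison–Schwarz inequality $G_s^2\le e^{s\mathcal L_H^*}[G^2]$ and Lemma 3.1(a) give $\sigma(G_s^2)\le\sigma(G^2)+o(1)$. By Cauchy–Schwarz,
$$|g(s)|\le C+o(1). \tag{4.8}$$

*Its initial slope is negative.* Lemma 3.2, identity (4.4), Lemma 3.1(a) and Proposition 4.3 give
$$-g'(0)=-\operatorname{Re}\sigma\big(G\,\mathcal L_H^*[G]\big)+o(1)=\tfrac12\sum_a\sigma(\Gamma_a)+o(1)\ge\mu_2-o(1). \tag{4.9}$$

*The test measures that slope.* By Duhamel's formula, Lemma 3.1(a) and integration by parts,
$$\begin{aligned}
\langle\mathbf e,M\mathbf e\rangle&=\int_0^\infty\psi(s)\int_0^s\sigma\Big(e^{(s-u)\mathcal L_H^*}(\partial_{\mathbf e}\mathcal L_H^*)[G_u]\Big)\,du\,ds\\
&=\int_0^\infty\psi(s)\int_0^sg(u)\,du\,ds+o(1)\\
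&=-\int\phi_{T_0}\,g'\,ds-\int\phi_{T_1}'\,g\,ds+o(1).
\end{aligned}$$
Here and below, the $o(1)$ terms pass through the time integrals by dominated convergence, since they grow at most polynomially in $s$.

By (4.7), the first term equals $-g'(0)+O(T_0)$. By (4.8), the second has absolute value at most $C/T_1+o(1)$. Fix $T_0$ small and $T_1$ large, independently of $\ell$. Then (4.9) gives
$$\langle\mathbf e,M\mathbf e\rangle\ge\tfrac78\mu_2-o(1). \tag{4.10}$$

For general $\mathbf e$, partition the lattice into cubes of side $\ell$ with a uniformly random offset. Let $\mathbf e_\square$ be the part of $\mathbf e$ in a cube. Two terms $j,l$ are separated with probability at most $Cd(j,l)/\ell$. By (2.6) and Schur's test,
$$\Big|\langle\mathbf e,M\mathbf e\rangle-\mathbb E\sum_\square\langle\mathbf e_\square,M\mathbf e_\square\rangle\Big|\le\frac{C'}\ell\|\mathbf e\|_2^2 ,$$
where $C'$ depends on $T_0$ and $T_1$. Choose $\ell$ with $C'/\ell\le\mu_2/8$. Then choose $L$ so that the error in (4.10) is at most $\mu_2/4$. By (3.2), suitable constants $\zeta'\le\zeta''$ and $L'\ge L''$ supply the required stationarity in every cube that meets the support of $\mathbf e$. ∎

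## 5 Local Iteration and Proofs of the Main Theorems

### 5.1 The algorithm and proof of Theorem 1.1

The algorithm uses constants $\lambda,r_*,\epsilon_0,L$ and the parameters
$$\epsilon_1=c\epsilon,\qquad r=C\log^{1+\kappa}(1/\epsilon),\qquad b_*=O(\log(1/\epsilon)),$$
all fixed below.

**Algorithm 1 (Learning by band-pass stationarity tests).**

1. For each $j$, estimate the marginal on $B(j,L)$ to a small constant error. Search a fine net of couplings in $[-1,1]$ on this ball for a point at which the estimated left side of (3.1) is at most $\frac34L^{-D-1}$ at every site of $B(j,L/2)$. Let $k_j^{(0)}$ be its $j$th coefficient, or zero if there is no such point.
2. Set $W_j=G_j(\mathbf k^{(0)}|_{B(j,r_*)})$. These observables are now frozen and define $F$ through (2.5).
3. For $b=0,\dots,b_*-1$, use fresh copies to estimate each $F_j(\mathbf k^{(b)}|_{B(j,r)})$ to within $\epsilon_1$, obtaining $\widehat F_j$. Let $k_j^{(b+1)}$ be $k_j^{(b)}-\lambda\widehat F_j$, clipped to $[-2,2]$.
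4. Output $\mathbf k^{(b_*)}$.

**Resources.** Step 1 needs $O(\log(n/\delta))$ copies. For $r_*\ge R$, (3.4) shows that $W_j$ is supported in $B(j,r_*)$, so it is computed from matrices of constant size.

In step 3, the qubits outside $B(j,r)$ are decoupled from those inside. Draw $s\in[0,r]$ with density proportional to $|\psi|$, run the patch sampler for time $s$, and measure $W_j$. Multiply the outcome by $\operatorname{sgn}\psi(s)\int_0^r|\psi|$. The result is bounded by a constant. Its bias is $Ce^{-cr^\alpha}$ plus the simulation error, and we make the total at most $\epsilon_1/2$.

The patches split into $O(r^D)$ classes of disjoint ones, and each class can be measured on one copy. By Hoeffding's inequality, $O(\epsilon^{-2}\log(n(b_*+1)/\delta))$ copies per class and iteration make all estimates accurate with probability at least $1-\delta$. Together with (F1), this gives the stated bounds. Condition on this event.

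**The starting point.** Suppose $\zeta(i)\le L^{-D-1}/4$ on $B(j,L/2)$. By (3.2), a net point close to $\mathbf h$ passes the search in step 1. Any point that passes makes $\sigma$ $L$-stationary at $j$. Lemma 3.1(e) then gives $|k_j^{(0)}-h_j|\le\epsilon_0$, provided $L$ is large enough in terms of $\epsilon_0$.

**Localization.** Fix a term $j_0$ that meets the hypothesis of the theorem. Let $\mathcal S$ be the set of terms within distance $b_*r$ of it. As in [Yan, Section 5.2], define a comparison process that equals $\mathbf h$ outside $\mathcal S$. On $\mathcal S$, it starts from $\mathbf k^{(0)}$ and follows step 3 with the same realized estimation errors as the algorithm.

Each update has range $r$. By induction, the two processes agree after $b$ steps within distance $(b_*-b)r$ of $j_0$. It therefore suffices to bound the error $\mathbf e_b$ of the comparison process. Note that (1.1) holds throughout a constant neighborhood of $\mathcal S$, since $b_*r=O(\log^{2+\kappa}(1/\epsilon))$.

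**The Jacobian.** The $W_j$ are quasi-local with constants independent of $r_*$ and $\epsilon_0$. For $j\in\mathcal S$, the derivative bounds on $G_j$ give
$$\|W_j-G_j(\mathbf h)\|\le C(\epsilon_0+e^{-cr_*}).$$
Let $M_{\mathcal S}$ be the Jacobian of $F$ at $\mathbf h$, restricted to $\mathcal S$. Its entries differ from those in Theorem 4.1 by at most $C\min\{\epsilon_0+e^{-cr_*},e^{-cd(j,l)^\alpha}\}$. For small $\epsilon_0$ and large $r_*$, Schur's test shows that $M_{\mathcal S}$ is coercive with constant $\mu_2/4$. Lemma 2.3 now supplies $\lambda$, $\theta$ and $C_1$, independently of the exact values of $\epsilon_0$ and $r_*$.

**Convergence.** By Lemma 2.4 and (1.1), we have $|F_j(\mathbf h)|\le\epsilon_1$ on $\mathcal S$ if the constant in (1.1) is large enough. By (2.6), restricting the couplings to $B(j,r)$ changes $F_j$ by at most $Ce^{-cr^\alpha}\le\epsilon_1$. Taylor's theorem and (2.6) therefore give, before clipping,
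$$\mathbf e_{b+1}=(I-\lambda M_{\mathcal S})\mathbf e_b+u_b,\qquad\|u_b\|_\infty\le C_3\|\mathbf e_b\|_\infty^2+3\lambda\epsilon_1 .$$

Put $\vartheta=(1+\theta)/2$ and $C_4=C_1\big(1+1/(\vartheta-\theta)\big)$. Decrease $\epsilon_0$ so that $C_4\epsilon_0\le1$ and $C_3C_4^2\epsilon_0\le\frac12$. Set $\epsilon_1=\epsilon/(6\lambda C_4)$, and let $b_*$ be the least nonnegative integer with $C_4\epsilon_0\vartheta^{b_*}\le\epsilon$.

We claim that $\|\mathbf e_b\|_\infty\le C_4\epsilon_0\vartheta^b$ for $b\le b_*$. If this holds at all earlier steps $b'$, then $\|u_{b'}\|_\infty\le\epsilon_0\vartheta^{b'}$ at those steps. Hence
$$\|\mathbf e_b\|_\infty\le C_1\theta^b\epsilon_0+C_1\epsilon_0\sum_{b'<b}\theta^{\,b-1-b'}\vartheta^{b'}\le C_4\epsilon_0\vartheta^b .$$
This is at most $1$, so clipping never acts and the induction closes. At step $b_*$ the error is at most $\epsilon$.

The constants are chosen in the order $\mu_2$; $T_0,T_1$; $\lambda,\theta,C_1,C_3$; $r_*,\epsilon_0$; $L$. Finally, $\zeta_*=\min\{\zeta',L^{-D-1}/4\}$. ∎

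### 5.2 Proof of Theorem 1.2

We have $\rho_H\ge e^{-Cn}I$. Apply (F3) to $\tau=(\sigma+\rho_H)/2$, for which $\|\log\tau-\log\rho_H\|\le Cn$ and $\mathcal L_a[\tau]=\frac12\mathcal L_a[\sigma]$. Summing over $a$ gives
$$\sum_i\zeta(i)^2\le C\sum_a\mathrm{EP}_a(\tau)\le Cn\,\|\mathcal L_H[\sigma]\|_1. \tag{5.1}$$
Let $p=\lceil\log(1/\epsilon)\rceil$. We verify (1.1) in each case.

**(a)** For $\|X\|\le1$, the function $z\mapsto\sigma_0(e^{z\mathcal L_H^*}[X])$ is entire and bounded by $1$ on the positive real axis. For $\operatorname{Re}z\ge0$, the map $e^{z\mathcal L_H^*}$ is a contraction in the Hilbert norm of (F1). The function is therefore bounded there by $\|\rho_H^{-1/2}\|\le e^{Cn}$.

The Phragmén–Lindelöf principle in each quadrant improves this bound to $e^{Cn|\arg z|}$. Cauchy's estimate on the circle of radius $tb/(b+n)$ about $t$ now gives
$$\|\mathcal L_H^b[\sigma]\|_1\le\Big(\frac{C(b+n)}t\Big)^b\qquad(b\ge1).$$
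With $b=1$, (5.1) gives $\zeta(i)\le\zeta_*$ everywhere once $t\ge Cn^2$. With $b=p$, the second condition in (1.1) holds once $t\ge Cp^\kappa(p+n)$. Since $p^\kappa(p+n)\le2(n^2+p^{2+\eta})$, the stated waiting time suffices.

**(b)** Here $\sigma=\mathcal M^p[\sigma_0]$, where $\mathcal M=\frac pt\int_0^{t/p}e^{s\mathcal L_H}\,ds$ is a channel. From $\mathcal L_H\mathcal M=\frac pt(e^{t\mathcal L_H/p}-\mathrm{id})$ we obtain
$$\|\mathcal L_H^b[\sigma]\|_1\le(2p/t)^b\qquad(1\le b\le p).$$
For $t\ge Cp^{1+\kappa}$, the second condition in (1.1) holds everywhere. By (5.1), at most $Cnp/t$ sites violate the first. Each such site excludes $O(\log^{D(2+\kappa)}(1/\epsilon))$ coefficients from the guarantee.

**(c)** A periodic box folds into $\mathbb Z^D$ with distances increased by at most a factor of two, so Theorem 1.1 applies. Translate each copy by a uniformly random vector. Translations commute with $\mathcal L_H$, so the resulting state has the form in (b) and is translation invariant. All the $\zeta(i)$ are then equal, and (5.1) gives $\zeta(i)^2\le Cp/t\le\zeta_*^2$. ∎

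### 5.3 Lower bounds

We adapt the single-qubit example of [WYC, Yan]. Take $H=-hZ$ with $h\ge0$. Diagonal states remain diagonal, and $\langle Z\rangle$ relaxes to $\tanh\beta h$ at some rate $\varrho$. Each of the couplings $X$ and $Y$ induces upward and downward rates of at most $1$, so $\varrho\le4$.

The state $I/2$ is stationary for $h=0$. For $h>0$ it satisfies $\|\mathcal L_H^p[I/2]\|_1\le4^p\beta h$. Thus a bound $\zeta_p$ on the drift of a fixed order $p$ leaves a floor proportional to $\zeta_p$, as in Theorem 1.1.

Now let the age $S$ have any distribution on $[0,t]$, and put $y=\mathbb E\,e^{-\varrho S}\ge e^{-4t}$. Take $h=3\epsilon$ and start from $\langle Z\rangle=-(1/y-1)\tanh\beta h$. This is a valid state if $3\beta\epsilon e^{4t}\le1$, and the aged state is then exactly $I/2$. The same input arises from $h=0$. Learning to error $\epsilon$ therefore requires
$$t>\tfrac14\log\frac1{3\beta\epsilon},$$
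whatever the number of copies.

## Appendix A. Locality Estimates

Two remarks are used throughout. First, a geometric mean of upper bounds is an upper bound, so decay in several distances can be checked one distance at a time. Second, if $Y$ is quasi-local at $y$, then (2.3) gives $Y=\sum_{r\ge0}Y_r$, with $Y_r$ supported in $B(y,r)$ and $\|Y_r\|\le Ce^{-cr}$. Also by (2.3), $\|[Y_r,X]\|\le2\|Y_r\|\sum_{i\in B(y,r)}|X|_i$. Hence, for every operator $X$,
$$\|[Y,X]\|\le C\sum_ie^{-cd(i,y)}|X|_i. \tag{A.1}$$

*Proof of Lemma 2.1.* (i) Products are handled by the Leibniz rule for derivatives and commutators. By (A.1), the summand $Z_a[Y_a,X]$ and its derivatives carry a factor $e^{-cd(a,x)}$. This factor turns decay away from $a$ into decay away from $x$, and it makes the sum converge. The same argument applies to $[K,X]=\sum_j[k_jP_j,X]$. In the last sum, $\partial_lY_a$ supplies the corresponding factor $e^{-cd(a,l)}$.

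(ii) The Lieb–Robinson bound gives $|\mathcal U_t[X]|_i\le Ce^{v|t|-cd(i,x)}$. Duhamel's formula gives
$$\partial_l\,\mathcal U_t[X]=\mathcal U_t[\partial_lX]+i\int_0^t\big[\mathcal U_u[P_l],\mathcal U_t[X]\big]\,du .$$
Iterate this formula and use (A.1). Each quantity of order $b$ in the definition of quasi-locality is then at most $C(1+|t|)^b\min\{1,e^{v'|t|-cd}\}$, where $d$ is any one of the distances involved. Now use $\min\{1,z\}\le z^y$ with a sufficiently small $y>0$, and integrate against $|g|$.

(iii) Two integrations by parts express $(1+\omega^2)J_a(\omega)$ through time evolutions of $A_a$, $[K,A_a]$ and $[K,[K,A_a]]$, with Gaussian weights. It is therefore quasi-local uniformly in $\omega$, and so is $Q_a$. For $B_a$, write
$$\mathcal U_t[Q_a]-\mathcal U_{-t}[Q_a]=i\int_{-t}^t\mathcal U_u\big[[K,Q_a]\big]\,du .$$
This removes the singularity at $t=0$, and (ii) applies. The claim about $\mathcal L_K^*[X]$ follows from (2.1) and (i). ∎

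*Proof of Lemma 2.2.* Differentiate the commutator form in (2.1), and use Lemma 2.1(iii), (A.1) and the Leibniz rule. For every $X$,
$$\|(\partial_l\mathcal L_K^*)[X]\|\le C\sum_ie^{-cd(i,l)}|X|_i,\qquad |(\partial_l\mathcal L_K^*)[X]|_i\le C|X|_i+Ce^{-cd(i,l)}\|X\|. \tag{A.2}$$
The first bound also holds for $\partial_l\partial_{l'}\mathcal L_K^*$, and for $\mathcal L_{y,K}^*$ with $l$ replaced by the site $y$.

Fix a site $i$. Let $\mathcal L'$ be the sampler obtained by removing the bath at $i$ and setting to zero all couplings that meet $i$. Its Heisenberg semigroup is contractive and commutes with $[A,\cdot\,]$ for every Pauli $A$ at $i$. Comparing the two semigroups by Duhamel's formula and using (A.2) gives
$$|W_s|_i\le|W|_i+C\int_0^s\sum_{i'}e^{-cd(i,i')}|W_u|_{i'}\,du .$$
Grönwall's inequality for $\sup_ie^{c'd(i,j)}|W_s|_i$, with $c'$ small, proves the first claim. The second then follows from (A.2), and the third from Duhamel's formula.

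The second derivative contains a single integral with $\partial_l\partial_{l'}\mathcal L_K^*$, which is bounded in the same way. It also contains double integrals in which $\partial_l\mathcal L_K^*$ acts on an evolution of $X=(\partial_{l'}\mathcal L_K^*)[W_u]$, together with the terms where $l$ and $l'$ are exchanged. We know that $\|X\|\le C\min\{1,e^{vs-cd(j,l')}\}$. Combined with the second bound in (A.2), this shows that $e^{-vs}X$ is quasi-local at $j$. The first-order estimate then gives decay in $d(j,l)$ as well, after enlarging $v$. ∎

## Appendix B. The Kernel and the Matrix Lemma

*Construction of $\phi$.* We modify the function in [Ste, Chapter VI, §3.2]. Let
$$E(z)=(1-z)^3\exp\big(1-(1-z)^\alpha\big),$$
which is analytic off $[1,\infty)$ and satisfies $E(0)=1$. Since $\alpha<1/2$, we have $\operatorname{Re}(1-z)^\alpha\ge|1-z|^\alpha\cos\pi\alpha$ with $\cos\pi\alpha>0$. Thus $|E(z)|\le Ce^{-c|z|^\alpha}$.

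Put $\phi(s)=\operatorname{Im}E(s+i0)/(\pi s)$ for $s\ge1$, and $\phi=0$ on $[0,1]$. The cubic factor makes $\phi$ twice continuously differentiable, with the decay required in (2.4). Deforming a small circle about the origin onto the cut gives
$$\int s^b\phi(s)\,ds=\operatorname{Res}_{z=0}z^{b-1}E(z).$$
This equals $1$ for $b=0$ and $0$ for $b\ge1$.

*Proof of Lemma 2.3.* This is a variant of Jaffard's theorem [Jaf]. Schur's test bounds $\|M\|_{2\to2}$. For a small constant $\lambda$, the matrix $\mathsf N=I-\lambda M$ therefore has $\|\mathsf N\|_{2\to2}\le\theta_0$ for some $\theta_0\in[\frac12,1)$.

Fix $j$, and let $\mathsf D$ be the diagonal matrix with entries $d(j,l)$. By Schur's test, the commutators of $\mathsf N$ with $\mathsf D$, iterated up to $D$ times, have bounded norms. By the Leibniz rule, the $D$-fold commutator of $\mathsf N^b$ with $\mathsf D$ has norm at most $C(1+b)^D\theta_0^b$. Reading off its $j$th row gives
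$$\sum_l\big(1+d(j,l)^{2D}\big)\,|(\mathsf N^b)_{jl}|^2\le C(1+b)^{2D}\theta_0^{2b}.$$
Since $\sum_l(1+d(j,l)^{2D})^{-1}\le C$, Cauchy–Schwarz bounds the absolute row sum by $C(1+b)^D\theta_0^b$. Any $\theta\in(\theta_0,1)$ now works. Finally, $M^{-1}=\lambda\sum_{b\ge0}\mathsf N^b$. ∎

## References

[AAKS] A. Anshu, S. Arunachalam, T. Kuwahara, M. Soleimanifar. Sample-efficient learning of interacting quantum systems. *Nature Physics* 17 (2021).

[ABK] A. Aldroubi, A. Baskakov, I. Krishtal. Slanted matrices, Banach frames, and sampling. *J. Funct. Anal.* 255 (2008).

[BCV] T. Bergamaschi, C.-F. Chen, U. Vazirani. A structural theory of quantum metastability: Markov properties and area laws. arXiv:2510.08538.

[Ber] T. Bergamaschi. The stationarity test: a framework for learning quantum many-body systems from their thermal states. arXiv:2610.01074.

[BLMT] A. Bakshi, A. Liu, A. Moitra, E. Tang. Learning quantum Hamiltonians at any temperature in polynomial time. arXiv:2310.02243.

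[BR] O. Bratteli, D. W. Robinson. *Operator Algebras and Quantum Statistical Mechanics 2*, second edition. Springer, 1997.

[CAN] C.-F. Chen, A. Anshu, Q. T. Nguyen. Learning quantum Gibbs states locally and efficiently. arXiv:2504.02706.

[CKG] C.-F. Chen, M. J. Kastoryano, A. Gilyén. An efficient and exact noncommutative quantum Gibbs sampler. arXiv:2311.09207.

[Has] M. B. Hastings. Quantum belief propagation: an algorithm for thermal quantum systems. *Phys. Rev. B* 76 (2007).

[HKT] J. Haah, R. Kothari, E. Tang. Optimal learning of quantum Hamiltonians from high-temperature Gibbs states. arXiv:2108.04842.

[Jaf] S. Jaffard. Propriétés des matrices « bien localisées » près de leur diagonale et quelques applications. *Ann. Inst. H. Poincaré C* 7 (1990).

[JLMV] A. Jayakumar, A. Y. Lokhov, S. Misra, M. Vuffray. Discrete distributions are learnable from metastable samples. arXiv:2410.13800.

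[LR] E. H. Lieb, D. W. Robinson. The finite group velocity of quantum spin systems. *Commun. Math. Phys.* 28 (1972).

[LTW] L. Lewis, E. Tang, J. Wright. Learning the structure of open quantum systems. arXiv:2606.30358.

[MGLG] K. Macieszczak, M. Guţă, I. Lesanovsky, J. P. Garrahan. Towards a theory of metastability in open quantum dynamics. *Phys. Rev. Lett.* 116 (2016).

[New] D. J. Newman. Derivative bounds for Müntz polynomials. *J. Approx. Theory* 18 (1976).

[Ste] E. M. Stein. *Singular Integrals and Differentiability Properties of Functions*. Princeton, 1970.

[WYC] B. Wang, Q. Ye, C.-F. Chen. Efficient learning of quantum interactions from thermal metastable states. arXiv:2610.01538.

[Yan] T.-H. Yang. Near-optimal learning of quantum many-body systems from Gibbs and thermal metastable states via the stationarity test. arXiv:2611.01520.
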